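Claude

*Autonomous unpublished manuscript*

Research Article

# No Resolvent-Free Process Finds the Zeros of All Bounded $m$-Accretive Operators on Infinite-Dimensional $L_1$ or $L_\infty$

An iteration process is called *resolvent-free* if it has access to an operator only through its values, finitely many at each step. Let $L_p(\mu)$ be real and infinite-dimensional, with $\mu$ $\sigma$-finite. It is proved that one such process can converge strongly to a zero of every bounded, single-valued, everywhere defined $m$-accretive operator that has a zero *if and only if* $1<p<\infty$. The new part is the failure for $p=1$ and $p=\infty$. It already occurs for strongly accretive operators, for which the proximal point algorithm converges geometrically, and it persists under a uniformly Gâteaux differentiable renorming of $\ell_1$. In separable $L_1$ spaces, by contrast, the resolvents of a *demicontinuous* $m$-accretive operator can be found to any prescribed accuracy from finitely many of its values.

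## 1. Introduction

Let $E$ be a real Banach space and let $A:E\to E$ be $m$-accretive (definitions are collected at the end of this section). We study the problem

$$\text{find } u\in E \text{ with } Au=0. \tag{1.1}$$

The proximal point algorithm of Martinet [1] and Rockafellar [2] iterates the resolvents $J_t:=(I+tA)^{-1}$. Güler [3] showed that it need not converge strongly, even in a Hilbert space. Resolvents do give strong convergence when they are used as follows.

**Theorem 1.1** (Reich [4]). *If $E$ is uniformly smooth and $A$ is $m$-accretive and has a zero, then for each $x\in E$ the points $J_tx$ converge strongly to a zero of $A$ as $t\to\infty$.*

Evaluating a resolvent means solving a nonlinear equation. Chidume and Djitté [5, Question Q3] therefore asked for a strongly convergent process that avoids resolvents. Their answer uses the recursion

$$x_{n+1}=x_n-\lambda_nAx_n-\lambda_n\theta_n(x_n-x_1), \tag{1.2}$$

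which goes back to Bruck [6]. Chidume and Zegeye [7] had studied it for Lipschitz operators on certain reflexive spaces with uniformly Gâteaux differentiable norm. The theorem of [5] needs no continuity of $A$.

**Theorem CD** (Chidume and Djitté [5]). *Let $E$ be $2$-uniformly smooth, let $A:E\to E$ be bounded and $m$-accretive with a zero, and let $x_1\in E$. Suppose that $\lambda_n,\theta_n\in(0,1)$ satisfy*

$$\theta_n\downarrow0,\quad \sum\lambda_n\theta_n=\infty,\quad \lambda_n=o(\theta_n),\quad \sum\lambda_n^2<\infty,\quad \frac{\theta_{n-1}}{\theta_n}-1=o(\lambda_n\theta_n).$$

*There is $\gamma_0>0$ such that (1.2) converges strongly to a zero of $A$ provided that $\lambda_n\le\gamma_0\theta_n$ for all $n$.*

Convergence theorems for explicit schemes typically assume either uniform smoothness of the space or uniform continuity of the operator. This is so even for strongly accretive operators; see Nevanlinna and Reich [8], the monograph [9], and Kohlenbach and Powell [10]. The two alternatives leave out bounded $m$-accretive operators on $L_1$ and $L_\infty$, which are basic spaces for accretive evolution equations. One may ask whether this gap reflects only the particular schemes that have been tried.

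(Q) If $A$ is merely bounded and $m$-accretive, and $E$ is not uniformly smooth, can resolvents still be replaced by values of $A$, perhaps through a process quite unlike (1.2)?

We allow a very wide class of processes.

**Definition 1.2.** A *resolvent-free process* on $E$ consists of a point $q_1\in E$ and arbitrary maps $\Phi_n,\Psi_n:E^n\to E$, $n\ge1$. Applied to $A:E\to E$, it generates evaluation points $q_n$ and iterates $x_n$ by

$$q_{n+1}=\Phi_n(Aq_1,\dots,Aq_n),\qquad x_n=\Psi_n(Aq_1,\dots,Aq_n). \tag{1.3}$$

No linearity, continuity or computability is required. The definition covers (1.2), the Mann and Ishikawa schemes, line searches, restarts and adaptive parameters. A method that uses several evaluations per step is put in this form by repeating its iterates.

We obtain the following answers to (Q).

- (a) On an infinite-dimensional $L_1$ or $L_\infty$ space, every resolvent-free process fails for some $A=I+G$, where $G$ is $m$-accretive and $\|Gx\|\le1$ for all $x$ (Theorems 3.1 and 4.1). The proximal point algorithm converges geometrically for all such operators.
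- (b) The failure persists on $\ell_1$ with a suitable equivalent uniformly Gâteaux differentiable norm (Theorem 3.2).
- (c) On a separable $L_1$ space, finitely many values of a demicontinuous $m$-accretive operator determine $J_tu$ to any prescribed accuracy (Corollary 5.2).

The closest earlier result that we know is an example of Crandall and Liggett [11]. They exhibited distinct *set-valued* $m$-accretive operators on the plane with the maximum norm that agree off a line. Their idea of concealing a drift inside a jump underlies both of our constructions. It does not apply directly to the operators of [5], since a bounded single-valued $m$-accretive operator in finite dimensions has a closed graph and is therefore continuous.

We also draw on the maximum-type functions and the adversary method of Nemirovsky and Yudin [12]. Their lower bounds, like recent ones for fixed point problems [13], concern the speed of convergence in classes where convergent methods exist. Neumann [14] studied the noncomputability of fixed points and of convergence rates in such classes. In (a) and (b), convergence itself is impossible. The proof of (c) adapts Minty's device [15] of testing a candidate solution against the values of the operator at other points.

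Throughout, operators are single-valued and defined on all of $E$, and measures are $\sigma$-finite. An operator $A$ is *accretive* if

$$\|x-y\|\le\|x-y+t(Ax-Ay)\|\qquad(x,y\in E,\ t>0).$$

It is *$m$-accretive* if, in addition, $I+tA$ is onto for one, and hence for every, $t>0$. It is *strongly accretive with constant* $k>0$ if $A-kI$ is accretive. It is *bounded* if it maps bounded sets to bounded sets, and *demicontinuous at* $y$ if $y_n\to y$ implies $Ay_n\to Ay$ weakly.

## 2. Preliminaries

For $x\in E$, put $S(x):=\{f\in E^*:\|f\|\le1,\ \langle x,f\rangle=\|x\|\}$. In $L_1(\mu)$, this is the set of functions $\theta$ with $|\theta|\le1$ and $\theta x=|x|$ almost everywhere. We write

$$\chi(t):=\max\{-1,\min\{t,1\}\},$$

and we set $\operatorname{sgn}0=0$.

**Lemma 2.1** (Kato [16]). *An operator $A$ is accretive if and only if, for all $x,y\in E$, some $f\in S(x-y)$ satisfies $\langle Ax-Ay,f\rangle\ge0$.*

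**Theorem 2.2** (Xu [17]). *Let $E=L_p(\mu)$, $1<p<\infty$, and $q=\min\{p,2\}$. There is $d_q>0$ such that*

$$\|x+y\|^q\le\|x\|^q+q\|x\|^{q-1}\langle y,f\rangle+d_q\|y\|^q\qquad(x,y\in E,\ f\in S(x)).$$

**Lemma 2.3.** *Let $v_l\to0$ weakly in $L_1(\mu)$. If $|\theta_l|\le1$ and $\theta_l\to g$ almost everywhere, then $\langle v_l,\theta_l\rangle\to0$.*

*Proof.* Let $\varepsilon>0$. By the Dunford–Pettis theorem (see [18, Section 2.5]), there is $0\le w\in L_1$ with $\int(|v_l|-w)^+\,d\mu\le\varepsilon$ for all $l$. Hence

$$|\langle v_l,\theta_l\rangle|\le|\langle v_l,g\rangle|+\int w|\theta_l-g|\,d\mu+2\varepsilon .$$

The first two terms on the right tend to zero. $\square$

Let $\mathcal B(E)$ be the class of operators $A=I+G$ with $G$ $m$-accretive and $\|Gx\|\le1$ for all $x$.

**Lemma 2.4.** *Every $A\in\mathcal B(E)$ is bounded, $m$-accretive and strongly accretive with constant $1$. It has a unique zero $y$, with $\|y\|\le1$, and $\|J_1^{\,n}0-y\|\le2^{-n}$ for all $n$.*

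*Proof.* Boundedness and strong accretivity are immediate. The maps $I+G$ and $I+A=2(I+\frac12G)$ are bijections, and $J_1=(I+A)^{-1}$ has Lipschitz constant at most $1/2$. The zero satisfies $y=-Gy$ and $J_1y=y$. $\square$

## 3. Zeros of Bounded $m$-Accretive Operators in $L_1$

**Theorem 3.1.** *Let $E=L_1(\mu)$ be infinite-dimensional. There are operators $A_{\omega,c}\in\mathcal B(E)$, indexed by $\omega\in\{-1,1\}^{\mathbb N}$ and $c\in[-1,1]$, with the following properties.*

1. *The zeros $y_{\omega,c}$ of $A_{\omega,c}$ satisfy $\|y_{\omega,c}-y_{\omega,c'}\|\ge|c-c'|/2$.*
2. *For every resolvent-free process there is a countable set $W\subset\{-1,1\}^{\mathbb N}$ such that, for $\omega\notin W$, the iterates generated from $A_{\omega,c}$ do not depend on $c$.*

*Thus, for each $\omega\notin W$, there is at most one $c$ for which the iterates converge, even weakly, to the zero of $A_{\omega,c}$.*

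*Proof.* Choose disjoint sets $\Omega_0,\Omega_1,\dots$ of finite positive measure. After an isometric change of density, we may assume that $\mu(\Omega_i)=1$ for all $i$. Put

$$e_0:=1_{\Omega_0},\qquad \Omega':=\bigcup_{i\ge1}\Omega_i,\qquad \delta_i:=2^{-i-2}.$$

Fix $\omega=(\omega_i)_{i\ge1}$, and let $s_i:=2\omega_i\delta_i$ and $s:=\sum_{i\ge1}s_i1_{\Omega_i}$. Then $\|s\|=1/2$.

Let $\phi_i:\mathbb R\to\mathbb R$ be the identity on $\{|r|\ge3\delta_i\}$, vanish at $s_i$, and be affine on each of $[-3\delta_i,s_i]$ and $[s_i,3\delta_i]$. Its slopes are $1$, $3/5$ and $3$, and $|\phi_i(0)|=6\delta_i/5$. Consequently,

$$|\phi_i(r)|\le3|r-s_i|,\qquad\text{and}\qquad |\phi_i(r)|\ge\delta_i\ \text{ if }\ \omega_ir\le0. \tag{3.1}$$

For $\tau\ge0$, define

$$b_i(r,\tau):=\operatorname{sgn}\phi_i(r)\cdot\min\Big\{1,\frac{(|\phi_i(r)|-\tau)^+}{\delta_i}\Big\}. \tag{3.2}$$

This function is jointly continuous. In the variable $r$ it is nondecreasing and $3/\delta_i$-Lipschitz. As $\tau$ increases, it moves toward zero without changing sign.

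For $x\in E$, let $b(x,\tau)$ be the function equal to $b_i(x(\xi),\tau)$ at $\xi\in\Omega_i$, $i\ge1$, and to zero off $\Omega'$.

*Step 1. Definition of the operators.* Call $\tau$ a *level* of $x$ if

$$\text{either }\ \tau=0\ \text{ and }\ \|b(x,0)\|\le1,\qquad\text{or }\ \tau>0\ \text{ and }\ \|b(x,\tau)\|=1. \tag{3.3}$$

For $\tau>0$, (3.1) shows that $|b(x,\tau)|$ is at most the indicator function of $\{3|x-s|>\tau\}$. Hence $\tau\mapsto\|b(x,\tau)\|$ is finite and continuous on $(0,\infty)$ and tends to zero at infinity. As $\tau\downarrow0$, it increases to $\|b(x,0)\|\in[0,\infty]$. So every $x$ has a level.

If $\tau>\tau'$ are both levels of $x$, then $|b(x,\tau)|\le|b(x,\tau')|$, while $\|b(x,\tau)\|=1\ge\|b(x,\tau')\|$. The two functions therefore coincide. Using any level $\tau$ of $x$, we may define

$$Px:=b(x,\tau),\qquad Gx:=Px-c\,(1-\|Px\|)\,e_0,\qquad A_{\omega,c}:=I+G. \tag{3.4}$$

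Clearly $\|Gx\|\le1$. We write $P_\omega$ for $P$ when $\omega$ varies.

*Step 2. The operator $G$ is accretive.* Let $x,y$ have levels $\tau,\tau'$. By symmetry, assume that $\tau\ge\tau'$, and that $\|Px\|\ge\|Py\|$ if $\tau=\tau'$. If $\tau>\tau'$, then $\|Px\|=1$. Thus $\|Px\|\ge\|Py\|$ in both cases.

Let $\theta\in S(x-y)$ and $w:=b(y,\tau)$. Monotonicity of (3.2) in $r$ gives

$$\theta(Px-w)=|Px-w|\ge|Px|-|w|. \tag{3.5}$$

Since $w$ lies pointwise between $0$ and $Py$, we also have

$$\theta(w-Py)\ge-|w-Py|=|w|-|Py|. \tag{3.6}$$

Adding and integrating yields $\langle Px-Py,\theta\rangle\ge\|Px\|-\|Py\|$. Therefore

$$\langle Gx-Gy,\theta\rangle\ge(1-|c|)(\|Px\|-\|Py\|)\ge0,$$

and Lemma 2.1 applies.

*Step 3. The operator $I+G$ is onto, and (1) holds.* Let $u\in E$ and $\tau\ge0$. The map $r\mapsto r+b_i(r,\tau)$ is an increasing homeomorphism of $\mathbb R$ that fixes $s_i$. Hence the pointwise equation

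$$x_\tau+b(x_\tau,\tau)=u$$

has a unique solution $x_\tau$, which is measurable and lies between $s$ and $u$. In particular, $x_\tau\in E$ and

$$|b(x_\tau,\tau)|=|u-x_\tau|\le|u-s|. \tag{3.7}$$

At each point $\xi$, the value $x_\tau(\xi)$ is continuous in $\tau$ and equals $u(\xi)$ for large $\tau$. By dominated convergence, $\|b(x_\tau,\tau)\|$ is continuous on $[0,\infty)$ and tends to zero. We can therefore choose $\tau$ so that $\tau$ is a level of $x_\tau$. Put

$$x:=x_\tau+c\,(1-\|Px_\tau\|)\,e_0. \tag{3.8}$$

Since $Px$ depends only on $x|_{\Omega'}$, we have $Px=Px_\tau$, and so $x+Gx=u$. Thus $A_{\omega,c}\in\mathcal B(E)$.

The point $x_\tau$ was chosen independently of $c$. For $u=0$, (3.7) gives $\|Px_\tau\|\le\|s\|=1/2$. Assertion (1) now follows from (3.8).

*Step 4. The information in one value.* For $x\in E$, let $W(x)$ be the set of $\omega$ for which $0$ is a level of $x$. If $\omega\notin W(x)$, then $\|P_\omega x\|=1$, so that

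$$A_{\omega,c}\,x=x+P_\omega x\qquad\text{for every } c. \tag{3.9}$$

*Claim.* The sets $W(x)$ and $V(x):=\{x+P_\omega x:\omega\notin W(x)\}$ are countable.

If $\omega\in W(x)$, then (3.1) gives

$$\sum_{i\ge1}\mu\big(\Omega_i\cap\{\omega_ix\le0\}\big)\le\|b(x,0)\|\le1 .$$

When $\omega_i\ne\omega_i'$, the sets $\{\omega_ix\le0\}$ and $\{\omega_i'x\le0\}$ cover $\Omega_i$. Two members of $W(x)$ therefore differ in at most two coordinates, and $W(x)$ is countable.

Now let $\omega\notin W(x)$, and let $\tau>0$ be a corresponding level. Choose $m$ with $3\delta_m\le\tau$. For $i>m$, the function $b_i(\cdot,\tau)$ does not depend on $\omega_i$: it vanishes on $[-3\delta_i,3\delta_i]$, and $\phi_i$ is the identity elsewhere. So if $\omega'$ agrees with $\omega$ in the first $m$ coordinates, then $\tau$ is also a level of $x$ for $\omega'$, and $P_{\omega'}x=P_\omega x$. There are only countably many finite sequences of signs, which proves the claim.

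*Step 5. Proof of (2).* Fix a process. Call $(v_1,\dots,v_n)\in E^n$ a *record* if $v_1\in V(q_1)$ and

$$v_{j+1}\in V\big(\Phi_j(v_1,\dots,v_j)\big)\qquad(1\le j<n).$$

By the claim, there are countably many records. Let $Z$ consist of $q_1$ and the points $\Phi_n(v_1,\dots,v_n)$ obtained from all records. Then $Z$ is countable, and so is $W:=\bigcup_{x\in Z}W(x)$.

Let $\omega\notin W$, and apply the process to $A_{\omega,c}$. By (3.9) and induction on $n$, the point $q_n$ belongs to $Z$, and $(A_{\omega,c}q_1,\dots,A_{\omega,c}q_n)$ is a record that does not depend on $c$. Hence $x_n$ does not depend on $c$. $\square$

The corners of the $L_1$ norm can be rounded off without affecting the conclusion.

**Theorem 3.2.** *Let $0<\eta<1$. There is a uniformly Gâteaux differentiable norm $N$ on $\ell_1$, with $N\le\|\cdot\|_1\le(1+\eta)N$, for which the operators (3.4) are bounded, $m$-accretive and strongly accretive with constant $1-\eta$. Consequently, no resolvent-free process on $(\ell_1,N)$ converges, even weakly, to the zero of every operator with these three properties.*

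*Proof.* Take $\Omega_i=\{i\}$ for $i\ge0$. Put

$$\varepsilon_i:=\frac{\eta\,2^{-i}\delta_i}{3},\qquad M_i(t):=\int_0^t\chi(r/\varepsilon_i)\,dr,\qquad M(x):=\sum_{i\ge0}M_i(x_i).$$

Let $N$ be the Minkowski functional of the symmetric convex set $\{M\le1\}$. The inequalities $|t|-\varepsilon_i/2\le M_i(t)\le|t|$ give the stated comparison of norms.

For $N(u)=1$, let $\theta(u):=(\chi(u_i/\varepsilon_i))_{i\ge0}$. Convexity gives $\langle u,\theta(u)\rangle\ge M(u)=1$, and $\langle v-u,\theta(u)\rangle\le0$ whenever $N(v)\le1$. Hence

$$f_u:=\theta(u)/\langle u,\theta(u)\rangle$$

is a norming functional at $u$.

For fixed $h\in\ell_1$, the function $u\mapsto\langle h,f_u\rangle$ is uniformly continuous on the unit sphere. Indeed,

$$|\langle h,\theta(u)-\theta(u')\rangle|\le\sum_i|h_i|\min\{2,\|u-u'\|_1/\varepsilon_i\},$$

and $u\mapsto\langle u,\theta(u)\rangle$ is $2$-Lipschitz for $\|\cdot\|_1$. For small $t>0$ and $u':=(u+th)/N(u+th)$, we have $N(u'-u)\le2tN(h)$ and

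$$\langle h,f_u\rangle\le\frac{N(u+th)-1}{t}\le\langle h,f_{u'}\rangle .$$

Applying this to $h$ and $-h$ proves uniform Gâteaux differentiability.

Now let $x\ne y$ be ordered as in Step 2, with the same $w$. Put $r:=N(x-y)$, $u:=(x-y)/r$ and $\theta:=\theta(u)$. Inequality (3.6) is unchanged, and (3.5) holds at every coordinate with $|x_i-y_i|\ge\varepsilon_ir$. At any other coordinate $i\ge1$,

$$\theta_i(Px-w)_i\ge0\ge|(Px-w)_i|-3\varepsilon_ir/\delta_i .$$

Since $\sum_{i\ge1}3\varepsilon_i/\delta_i=\eta$, the computation of Step 2 gives $\langle Gx-Gy,\theta\rangle\ge-\eta r$. Therefore

$$\langle A_{\omega,c}x-A_{\omega,c}y,f_u\rangle\ge(1-\eta)N(x-y).$$

Boundedness, surjectivity of $I+A_{\omega,c}$ and weak convergence are unaffected by the renorming. Theorem 3.1 gives the last assertion. $\square$

## 4. Zeros of Bounded $m$-Accretive Operators in $L_p$, $1<p\le\infty$

**Theorem 4.1.** *Let $E=L_\infty(\mu)$ be infinite-dimensional. For every resolvent-free process there is $A\in\mathcal B(E)$, with zero $y$, whose iterates satisfy $\|x_n-y\|\ge1/2$ for all $n$.*

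*Proof.* Choose pairwise disjoint sets $U_m,V_m$, $m\ge1$, of finite positive measure. Let $a_m(x)$ and $b_m(x)$ be the averages of $x$ over $U_m$ and $V_m$, and put $\eta_m:=3^{-m}/4$.

*Step 1. A family of operators.* Given $s_m\in[0,1]$ and $\sigma_m\in\{-\frac12,\frac12\}$, set

$$r_m(x):=\frac{a_m(x)-b_m(x)-s_m}{\eta_m},$$

$$\alpha_m:=a_m-\eta_m\chi(r_m-\sigma_m),\qquad \beta_m:=b_m-\eta_m\chi(-r_m-\sigma_m).$$

Define

$$Gx:=\chi\Big(\frac{x-\alpha_m(x)}{\eta_m}\Big)\ \text{ on }U_m,\qquad Gx:=\chi\Big(\frac{x-\beta_m(x)}{\eta_m}\Big)\ \text{ on }V_m, \tag{4.1}$$

and $Gx:=0$ elsewhere.

The number $a-\eta\chi((a-w)/\eta)$ is the median of $a-\eta$, $w$ and $a+\eta$. It is therefore a nonexpansive function of $(a,w)$ for the maximum norm. This shows first that $\alpha_m$ and $\beta_m$ are nonexpansive functionals on $L_\infty(U_m\cup V_m)$, and then that $T_m:=I-\eta_mG$ is nonexpansive on that space.

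Hence $G=(I-T_m)/\eta_m$ is accretive on each block. It is $m$-accretive there, because $x+\eta_mGx=u$ is the fixed point equation of the contraction $x\mapsto(u+T_mx)/2$. Taking suprema over the blocks shows that $G$ is accretive on $E$. Since $|Gx|\le1$, the blockwise solutions of $x+Gx=u$ form a bounded function. Thus $A:=I+G\in\mathcal B(E)$.

Substitution in (4.1) shows that the zero $y$ of $A$ equals $\sigma_m+s_m/(2+\eta_m)$ on $U_m$ and $\sigma_m-s_m/(2+\eta_m)$ on $V_m$. In particular,

$$\tfrac12\big(a_m(y)+b_m(y)\big)=\sigma_m. \tag{4.2}$$

Observe also that if $|r_m(x)|\ge2$, then $Gx$ is determined on $U_m\cup V_m$ by $x$ and the sign of $r_m(x)$.

*Step 2. Choice of the parameters.* Start with $I_m=[0,1]$ for all $m$. Before stage $n$, the point $q_n$ is known and the pairs $(s_m,\sigma_m)$ with $m<n$ are fixed. Each $s_m$ with $m\ge n$ is restricted to an interval $I_m$ of length $3^{1-n}$.

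For every $m\ge n$, replace $I_m$ by whichever of its two closed outer thirds is farther from $a_m(q_n)-b_m(q_n)$, breaking ties arbitrarily. The distance is at least $3^{-n}/2\ge2\eta_m$. For all remaining choices of $s_m$, therefore, $|r_m(q_n)|\ge2$ and the sign of $r_m(q_n)$ is the same.

Thus $Aq_n$ is determined, and so are $x_n$ and $q_{n+1}$. Now fix any $s_n\in I_n$, and choose $\sigma_n$ with

$$\big|\tfrac12(a_n(x_n)+b_n(x_n))-\sigma_n\big|\ge\tfrac12 .$$

This completes stage $n$. The operator obtained after all stages produces exactly these iterates, and (4.2) gives $\|x_n-y\|\ge1/2$. $\square$

**Corollary 4.2.** *Let $E=L_p(\mu)$ be infinite-dimensional, $1\le p\le\infty$. The following are equivalent.*

- (i) *Some resolvent-free process converges strongly to a zero of $A$ for every bounded $m$-accretive $A:E\to E$ that has a zero.*
- (ii) *Some resolvent-free process converges strongly to the zero of every $A\in\mathcal B(E)$.*
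- (iii) $1<p<\infty$.

*Proof.* Lemma 2.4 gives (i)$\Rightarrow$(ii), and Theorems 3.1 and 4.1 give (ii)$\Rightarrow$(iii). The remaining implication is essentially known (compare [5, 8]). We give an argument that needs no advance information about $A$.

Let $q=\min\{p,2\}$, $t>0$, $B:=I+tA$ and $y:=J_t0$. Starting from $w_1=0$ and $\rho_1=\|B0\|^q$, define

$$\nu_j:=\frac1{2j(1+\|Bw_j\|)},\qquad w_{j+1}:=w_j-\nu_jBw_j,\qquad \rho_{j+1}:=(1-q\nu_j)\rho_j+d_qj^{-q}.$$

The operator $B$ is strongly accretive with constant $1$, and $By=0$. Theorem 2.2 and induction give $\|w_j-y\|^q\le\rho_j$.

Since $\sum j^{-q}<\infty$, the sequences $(\rho_j)$, $(w_j)$ and $(Bw_j)$ are bounded. Hence $\sum\nu_j=\infty$, and so $\rho_j\to0$.

For $t=1,2,\dots$ in turn, run this recursion until $\rho_j\le1/t$, and take that $w_j$ as the next iterate. These iterates converge to a zero of $A$ by Theorem 1.1. $\square$

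## 5. Approximation of Zeros of Demicontinuous Strongly Accretive Operators in $L_1$

When $E^*$ is uniformly convex, a bounded $m$-accretive operator $A:E\to E$ is automatically demicontinuous [16]. The next theorem shows that, in separable $L_1$ spaces, the obstruction of Theorem 3.1 depends on the loss of this property.

**Theorem 5.1.** *Let $E=L_1(\mu)$ be separable, and let $(d_i)$ be dense in $E$. Let $A:E\to E$ be strongly accretive with constant $k$. Suppose that $Ay=0$ and that $A$ is demicontinuous at $y$. Define*

$$C_n:=\Big\{z\in E:\ \max_{\theta\in S(d_i-z)}\langle Ad_i,\theta\rangle\ge k\|d_i-z\|\ \text{ for } i=1,\dots,n\Big\}. \tag{5.1}$$

*Then $y\in C_n$ for every $n$, and $\operatorname{diam}C_n\to0$.*

*Proof.* Lemma 2.1 gives $y\in C_n$, and the sets $C_n$ decrease. If their diameters do not tend to zero, there are $\varepsilon>0$ and $z_n\in C_n$ with $\|z_n-y\|\ge\varepsilon$ for all $n$.

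*Step 1. Limits of signs.* Fix $e\in E$ with $e>0$ almost everywhere, and put $t_l:=3^{-l}$. By separability, we may pass to a subsequence of $(z_n)$ such that, for every $l\ge0$,

$$\operatorname{sgn}(y+t_le-z_n)\longrightarrow g_l\quad\text{weak}^*\text{ in }L_\infty\text{ as }n\to\infty .$$

Then $1\ge g_0\ge g_1\ge\dots\ge-1$, so $g_l$ converges almost everywhere to some $g$.

*Step 2. Test points.* For $l\ge1$, choose $p_l$ among the $d_i$ with $\|p_l-y-2t_le\|\le2^{-l}t_l$. Let

$$\Gamma_l:=\{y+t_le<p_l<y+t_{l-1}e\}.$$

Off $\Gamma_l$ we have $|p_l-y-2t_le|\ge t_le$. The integral of $e$ over the complement of $\Gamma_l$ is therefore at most $2^{-l}$. By the Borel–Cantelli lemma, almost every point lies in $\Gamma_l$ for all large $l$.

Fix $l$. For large $n$, (5.1) provides $\theta_{l,n}\in S(p_l-z_n)$ with

$$\langle Ap_l,\theta_{l,n}\rangle\ge k\|p_l-z_n\|\ge k(\varepsilon-\|p_l-y\|).$$

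The strict inequalities defining $\Gamma_l$ imply that

$$\operatorname{sgn}(y+t_le-z_n)\le\theta_{l,n}\le\operatorname{sgn}(y+t_{l-1}e-z_n)\quad\text{on }\Gamma_l .$$

A weak$^*$ cluster point $\theta_l$ of $(\theta_{l,n})_n$ thus satisfies $|\theta_l|\le1$ and

$$g_l\le\theta_l\le g_{l-1}\ \text{ on }\Gamma_l,\qquad \langle Ap_l,\theta_l\rangle\ge k(\varepsilon-\|p_l-y\|). \tag{5.2}$$

*Step 3. Conclusion.* By (5.2), $\theta_l\to g$ almost everywhere. Since $p_l\to y$, demicontinuity gives $Ap_l\to0$ weakly. Lemma 2.3 then yields $\langle Ap_l,\theta_l\rangle\to0$, which contradicts (5.2). $\square$

**Corollary 5.2.** *Let $E=L_1(\mu)$ be separable.*

- (i) *One resolvent-free process converges strongly to the zero of every demicontinuous member of $\mathcal B(E)$.*
- (ii) *Given $u\in E$ and $t,\varepsilon>0$, there is a procedure which, for every demicontinuous $m$-accretive $A:E\to E$, stops after finitely many evaluations of $A$ and returns a point within $\varepsilon$ of $J_tu$.*

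*Proof.* With $k=1$, the set $C_n$ depends on the operator only through its values at $d_1,\dots,d_n$. For (i), take $q_n=d_n$ and select $x_n\in C_n$. For (ii), apply Theorem 5.1 to $x\mapsto x+tAx-u$. Stop when $\operatorname{diam}C_n\le\varepsilon$, and return any point of $C_n$. $\square$

*Remark 5.3.* Theorem 5.1 applies even when none of the residuals $\|Ad_i\|$ is small. For $x\in L_1[0,1]$, let $Gx:=u'$, where $u$ is the Lipschitz function with

$$u(0)=0,\qquad u'\in S(x-u).$$

There is at most one such function, since any two satisfy $(u-w)'(u-w)\le0$. One clearly exists when $x$ is a step function. The identity $\int u'(x-u)=\|x-u\|$ is preserved under norm limits of $x$, uniform limits of $u$ and weak$^*$ limits of $u'$. By compactness, $G$ is everywhere defined and demicontinuous.

If $Gx=u'$ and $Gz=w'$, then $(u'-w')\big((x-z)-(u-w)\big)\ge0$, whence

$$\int_0^1(u'-w')\operatorname{sgn}(x-z)\ge\int_0^1(u'-w')\operatorname{sgn}(u-w)=|u(1)-w(1)|\ge0 .$$

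Also, $x+Gx=f$ is solved by $x=f-u'$, where $u'=\chi(f-u)$ and $u(0)=0$. So $A=I+G$ belongs to $\mathcal B(L_1[0,1])$, and $A0=0$.

The piecewise linear functions $d$ whose slopes all have modulus at least $2$ are dense. For each of them, $d\ne u$ almost everywhere, so $\|Gd\|=1$. Hence $\|Ad\|\ge\max\{\|d\|,1-\|d\|\}\ge1/2$.

*Remark 5.4.* The constant $\gamma_0$ in Theorem CD is computed from a bound for the distance to a zero and a bound for $A$ on a ball. Both bounds are uniform over $\mathcal B(E)$. Supplying them to the process therefore does not affect Theorems 3.1, 3.2 or 4.1.

*Remark 5.5.* Corollary 5.2 concerns the information contained in the values of $A$, and makes no claim of efficiency. The space in Theorem 3.2 is not reflexive. We do not know whether statement (ii) of Corollary 4.2 can fail in a reflexive space.
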